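# On the number of singular points of extremal solutions to a Neumann problem with non-linearity of exponential type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $-\Delta y+y=f(y)+g$ with the Neumann condition in a bounded Lipschitz domain of $\mathbb R^N$, $N\ge3$. The function $f\in C^1(\mathbb R)$ is positive and strictly convex, $f'\ge\kappa f$ for some $\kappa>0$, and $g\in L^p$ with $\max\{2,N/2\}<p<\infty$. The data for which the problem is solvable form a closed convex set. The stable solution can be unbounded only for critical data, that is, on the boundary of this set. We prove that in a Baire-generic continuous $d$-parameter family of critical data, no stable solution has more than $d+1$ singular points. This holds in every dimension $N\ge 3$, with no upper bound on the growth of $f$ and no condition on $f''$. For $f(y)=e^y$, smooth domains and $N\ge10$, the bound is attained on a non-empty open set of families, for every $d$. The proof constructs a homeomorphism of $L^p$ that turns singular points into corners of another convex set.

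**MSC:** 35J61; 35B35; 35B44; 46T20

**Keywords:** extremal solution; singular set; feasible data; generic families; fictitious absorption

## 1 Introduction

The subject of this paper is the boundary value problem

$$-\Delta y+y=f(y)+g\quad\text{in }\Omega,\qquad \frac{\partial y}{\partial\nu}=0\quad\text{on }\partial\Omega. \tag{1.1}$$

Throughout, $\Omega\subset\mathbb R^N$ ($N\ge3$) is a bounded connected Lipschitz domain, $g\in L^p(\Omega)$ with $\max\{2,N/2\}<p<\infty$, and

$$f\in C^1(\mathbb R)\ \text{is positive and strictly convex},\qquad f'\ge\kappa f\quad\text{for some }\kappa>0. \tag{1.2}$$

Problem (1.1) need not have a solution. Building on Casas, Kavian and Puel [2], Kogut, Manzo and Putchenko [1] introduced a convex set $\overline\Lambda$ of feasible data and proposed to replace an infeasible $g$ by the nearest point of $\overline\Lambda$. That point belongs to $\partial\overline\Lambda$. We call the elements of $\partial\overline\Lambda$ *critical data* and their stable solutions *extremal*. Extremal solutions can be unbounded, and we ask how $\partial\overline\Lambda$ is divided according to the number of their singular points. How many parameters have to be tuned to produce $k$ such points?

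The closest results concern $-\Delta u=f(u)$. Stable solutions are smooth for $N\le9$ by Cabré, Figalli, Ros-Oton and Serra [4]. For $f(u)=e^u$ the singular set has dimension at most $N-10$ (Wang [5]). For general increasing convex $f$, Figalli and Franceschini [6] prove that it is $\mathcal H^{N-2}$-null, and they improve the dimension bound under further assumptions on $f$. These estimates do not limit the number of singular points in high dimensions.

Brezis and Vázquez [3] asked whether an unbounded extremal solution of the Dirichlet problem in a convex domain has only one singular point. Wang, Wei, Wu and Yang [7] constructed examples with any number $k$ of points, adjusting $k-1$ differences of heights. Dávila and Dupaigne [8] showed that, for $N\ge11$, the single singularity of the exponential problem in a ball survives small deformations of the ball.

Our aim is to show that for (1.1) at least $k-1$ parameters are needed, for every $f$ satisfying (1.2). In a generic continuous $d$-parameter family of critical data, *every* extremal solution has at most $d+1$ singular points in $\overline\Omega$ (Theorem 7.1). Genericity is meant in the sense of Baire, for uniform convergence in $L^p(\Omega)$. The bound is optimal for each $d$ when $f(y)=e^y$, $N\ge10$ and $\Omega$ is smooth (Theorem 6.1).

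The class (1.2) contains iterated exponentials as well as functions that are almost affine on infinitely many intervals. There is no scaling invariance to support a blow-up analysis, and we use convexity in the space of data instead. We move a small power of $f(y)$ from the non-linearity into the datum, and show that this defines a homeomorphism of $L^p(\Omega)$. The new problem has a margin of stability. When its datum is bounded, this margin forces distinct singular points to produce linearly independent supporting functionals of its feasible set. Such corners of a convex set are rare, by an argument of Zajíček [9].

Section 2 describes $\overline\Lambda$. In Section 3 we show that the singular set depends upper semicontinuously on the datum. Section 4 introduces the change of data, and Section 5 constructs the supporting functionals. The examples are given in Section 6, and the main theorem is proved in Section 7.

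## 2 Setting of the problem and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $H^1(\Omega)$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Integrals are over $\Omega$ unless indicated otherwise.

**Remark 2.1** For $f\in C^1$, condition (1.2) describes the class of [1, Theorem 7.2], where $f=F'$ is strictly convex and $0<F\le C_Ff$. Indeed, these conditions force $f'>0$, and integrating a tangent line of $f$ gives $F\ge f^2/(2f')$. Conversely, under (1.2) one can take $F(t)=\int_{-\infty}^tf$. We do not use the Pohozaev-type inequality (3.1) of [1], which fails for large negative constant solutions. The properties of $\overline\Lambda$ that we need are proved below.

Let $A=-\Delta+1$ with the Neumann condition, and let $G=A^{-1}$. The kernel $K_t$ of $e^{-tA}$ has a Gaussian upper bound [12, Chapter 3], so that

$$0\le K_t(x,x')\le Ct^{-N/2}e^{-|x-x'|^2/(Ct)},\qquad 0\le G(x,x')\le C|x-x'|^{2-N}. \tag{2.1}$$

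The operator $G$ is bounded from $L^p(\Omega)$ to $H^1(\Omega)\cap C(\overline\Omega)$ [13], and $G1=1$. By truncation, its kernel also represents $A^{-1}h$ for $0\le h\in L^1\cap(H^1)^*$.

Suppose that $0\le W\in L^\infty(\Omega)$ and $\|\xi\|^2>\int W\xi^2$ for all $\xi\ne0$. Then $A-W$ is coercive by Rellich's theorem. Its inverse $R$ maps $L^p$ into $H^1\cap C(\overline\Omega)$, as one sees by iterating $R=G+GWR$. Testing with negative parts shows that $(A-W)v\ge h$ implies $v\ge Rh$. Since $Rh=Gh+R(WGh)$, we have

$$\phi:=R1=1+RW\ge1,\qquad |Rh|\le\|Gh\|_\infty\,\phi. \tag{2.2}$$

**Definition 2.2** A function $y\in H^1(\Omega)$ is a *solution* for $g$ if

$$\langle y,\xi\rangle=\int(f(y)+g)\xi\,dx\qquad\forall\xi\in H^1(\Omega).$$

It is a *supersolution* if this holds with $\ge$ for all $\xi\ge0$. A solution is *stable* if

$$Q_y(\xi):=\|\xi\|^2-\int f'(y)\xi^2\,dx\ge0\qquad\forall\xi\in H^1(\Omega).$$

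The *singular set* $\operatorname{Sing}y$ consists of the points of $\overline\Omega$ having no neighbourhood in which $y$ is essentially bounded.

Because $f>0$, in the definition of a solution it suffices to require $f(y)\in L^1$ and to use smooth $\xi$ [1, Lemma 2.4]. As in [1], $\Lambda$ is the set of $g\in L^p(\Omega)$ having a solution with $\Delta y\in L^2(\Omega)$, and $\overline\Lambda$ is its closure.

**Lemma 2.3** *A stable solution $y$ for $g$ lies below every supersolution for $g$; in particular, it is unique. The function $u=y-Gg\ge0$ satisfies*

$$\int f(y)\le|\Omega|/\kappa,\qquad \|u\|^2=\int f(y)u\le|\Omega|/\kappa^2. \tag{2.3}$$

*If $g_n\to g$ in $L^p$ and each $g_n$ has a stable solution $y_n$, then $g$ has a stable solution $y$, and $y_n\rightharpoonup y$ in $H^1$, $f(y_n)\to f(y)$ in $L^1$.*

*Proof* Let $\bar y$ be a supersolution and $w=(y-\bar y)^+$. If $w\ne0$, strict convexity gives
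$$\|w\|^2\le\int(f(y)-f(\bar y))w<\int f'(y)w^2,$$
contrary to stability. Next, stability and (1.2) imply

$$\kappa\int f(y)\xi^2\le\|\xi\|^2. \tag{2.4}$$

Taking $\xi=1$ and $\xi=u$ and using the Cauchy–Schwarz inequality, we get (2.3).

By (2.3) and the uniform boundedness of $Gg_n$, the sequence $y_n$ is bounded in $H^1$ and $f(y_n)$ is equi-integrable. A subsequence converges weakly and almost everywhere. Its limit is a solution by Vitali's theorem and is stable by Fatou's lemma. Uniqueness gives convergence of the whole sequence. □

The next lemma uses the concave truncation of Brezis, Cazenave, Martel and Ramiandrisoa [10].

**Lemma 2.4** *If $g$ has a supersolution $\bar y$, then for every $\varepsilon>0$ the datum $g-\varepsilon$ has a stable solution in $C(\overline\Omega)$.*

*Proof* Put $\gamma=Gg$, $u=\bar y-\gamma\ge0$, and
$$\Phi(t)=-\kappa^{-1}\log\bigl(1-e^{-\kappa\varepsilon}+e^{-\kappa(\varepsilon+t)}\bigr),\qquad t\ge0 .$$
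This function is bounded and concave, $0\le\Phi(t)\le t$, and $\Phi'(t)=e^{-\kappa(\varepsilon+t-\Phi(t))}$. For $0\le\xi\in H^1\cap L^\infty$, concavity and the monotonicity of $e^{-\kappa t}f(t)$ give
$$\langle\Phi(u),\xi\rangle\ge\langle u,\Phi'(u)\xi\rangle\ge\int\Phi'(u)f(u+\gamma)\xi\ge\int f(\Phi(u)+\gamma-\varepsilon)\xi .$$
Hence the iterates $u_0=0$, $u_{j+1}=Gf(u_j+\gamma-\varepsilon)$ increase and stay below $\Phi(u)$. The function $y=\lim u_j+\gamma-\varepsilon$ is a continuous solution for $g-\varepsilon$.

We have $\bar y-y\ge0$ and, by convexity, $(A-f'(y))(\bar y-y)\ge\varepsilon$. Testing with a non-negative first eigenfunction of $A-f'(y)$ shows that the first eigenvalue is positive. □

**Proposition 2.5** *A datum belongs to $\overline\Lambda$ if and only if it has a supersolution. In this case it has a unique stable solution $y_g$, and $y_{g-\varepsilon}\uparrow y_g$ almost everywhere as $\varepsilon\downarrow0$. The function*
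$$\tau(g)=\sup\{t\in\mathbb R:\ g+t\in\overline\Lambda\}$$
*is finite, concave and Lipschitz on $L^p(\Omega)$, with $\overline\Lambda=\{\tau\ge0\}$ and $\partial\overline\Lambda=\{\tau=0\}$. Moreover:*

(a) *if $\tau(g)>0$, then $y_g\in C(\overline\Omega)$;*

(b) *if $y_g$ is bounded and $Q_{y_g}(\xi)>0$ for all $\xi\ne0$, then $\tau(g)>0$.*

*Proof* Let $D$ be the set of data having a supersolution. It is convex, contains $\Lambda$, and is preserved by subtracting positive constants. By Lemmas 2.3 and 2.4, it is closed, its elements have stable solutions, and $y_{g-\varepsilon}\uparrow y_g$. Bounded solutions have $\Delta y\in L^2$, so $D=\overline\Lambda$. Lemma 2.4 also gives (a).

The function $Gg$ is a supersolution for $g-\|f(Gg)\|_\infty$. Any solution for $g+t$ satisfies
$$\int(g+t)=\int(y-f(y))\le|\Omega|\sup_{s\in\mathbb R}(s-f(s))<\infty .$$
Thus $\tau$ is finite, and it is concave because $D$ is convex. If $g\in D$ and $\delta=\|G(g'-g)\|_\infty$, then $y_g+G(g'-g)-\delta$ is a supersolution for $g'-\delta$. Since $\tau(g+c)=\tau(g)-c$, it follows that $|\tau(g')-\tau(g)|\le\|G(g'-g)\|_\infty$ for all $g,g'$. The descriptions of $\overline\Lambda$ and its boundary follow.

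For (b), take $\phi$ from (2.2) with $W=f'(y_g)$. Then
$$A(y_g+\varepsilon\phi)-f(y_g+\varepsilon\phi)=g+\varepsilon+o(\varepsilon)$$
uniformly in $\Omega$. So $g+\varepsilon/2\in D$ for small $\varepsilon>0$. □

Thus each line $g+\mathbb R$ contains exactly one critical datum. For every $g\in L^p(\Omega)$ we set
$$Y(g)=y_{g+\tau(g)},\qquad \Sigma(g)=\operatorname{Sing}Y(g).$$

## 3 An auxiliary result on singular sets

The following statement is an $\varepsilon$-regularity result in the spirit of [5, 6]. Under (1.2) it has a short proof that covers $L^p$ data and boundary points.

**Proposition 3.1** *The set $\{(x,g):x\in\Sigma(g)\}$ is closed in $\overline\Omega\times L^p(\Omega)$.*

*Proof* Let $g$ vary in a bounded set, on which the constants below may depend. Write $y=Y(g)$ and $d\mu=f(y)\,dx$. For $x\in\overline\Omega$ and $j\ge0$, put
$$r_j=2^{1-j}\operatorname{diam}\Omega,\qquad B_j=\Omega\cap B(x,r_j),$$
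$$\omega_j=r_j^{2-N}\mu(B_j),\qquad S_j=S_j(x,g)=\omega_0+\dots+\omega_j .$$
By (2.1), $|y(x)|\le C(1+S_\infty(x,g))$ for almost every $x$, and
$$y\le C(1+S_j)+v\quad\text{a.e. in }B_{j+1},\qquad v:=G(f(y)\mathbf 1_{B_j}).$$
Inequality (2.4) gives $\|v\|^2=\int_{B_j}v\,d\mu\le(\mu(B_j)/\kappa)^{1/2}\|v\|$, and then $\int v^2d\mu\le\kappa^{-2}\mu(B_j)$. Consequently
$$\mu\{v>2^{N/2}/\kappa\}\le2^{-N}\mu(B_j).$$
On the rest of $B_{j+1}$ we estimate $f(y)$ pointwise. This yields

$$\omega_{j+1}\le\tfrac14\omega_j+C\,4^{-j}f\bigl(C(1+S_j)\bigr). \tag{3.1}$$

Suppose that $x_0\notin\Sigma(g_0)$. Then $M=1+S_\infty(x_0,g_0)$ is finite. Choose $J$ so that
$$C f\bigl(C(1+3M)\bigr)\sum_{j\ge J}4^{-j}\le1 .$$
The function $S_J$ is continuous in $(x,g)$ by Lemma 2.3 and the continuity of $\tau$. Hence $S_J\le M$ near $(x_0,g_0)$. There, if $n\ge J$ and $S_n\le3M$, summing (3.1) over $J\le j\le n$ gives
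$$S_{n+1}\le M+\tfrac34M+1\le3M .$$
So $S_\infty\le3M$ in a neighbourhood of $(x_0,g_0)$, and $x\notin\Sigma(g)$ in that neighbourhood. □

## 4 Fictitious absorption and the associated change of data

We set
$$\theta=\frac1{2p},\qquad b(s)=(1+s)^\theta-1,\qquad \tilde f=f-b(f).$$
The function $s-b(s)$ is convex on $[0,\infty)$, vanishes at $0$, and has derivative in $[\frac12,1]$. Hence $\tilde f$ satisfies (1.2) with the same $\kappa$, and

$$\tfrac12f\le\tilde f\le f,\qquad \tfrac12f'\le\tilde f'\le f',\qquad f'-\tilde f'=\theta(1+f)^{\theta-1}f'. \tag{4.1}$$

Section 2 applies to $\tilde f$. We denote the corresponding objects by $\tilde y_h$, $\tilde\tau$ and $\tilde Q_y$. Define
$$H(g)=g+b\bigl(f(Y(g))\bigr).$$
The function $Y(g)$ solves the problem with non-linearity $\tilde f$ and datum $H(g)+\tau(g)$. It is stable for that problem by (4.1). Therefore

$$Y(g)=\tilde y_{H(g)+\tau(g)}. \tag{4.2}$$

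**Proposition 4.1** *The map $H$ is a homeomorphism of $L^p(\Omega)$ onto itself.*

*Proof* Since $b(s)^{2p}\le s$, estimate (2.3) bounds $H(g)-g$ in $L^{2p}$, independently of $g$. On bounded subsets of $L^{2p}$, convergence in measure implies convergence in $L^p$. Lemma 2.3 and Rellich's theorem now show that $H-I$ is continuous and maps bounded sets to relatively compact sets.

To prove injectivity, let $H(g_1)=H(g_2)=h$, $Y_i=Y(g_i)$, and $c=\tau(g_2)-\tau(g_1)\ge0$. If $c=0$, then $Y_1=Y_2$ by (4.2), so $g_1=g_2$.

Suppose that $c>0$. Lemma 2.4 for $\tilde f$ shows that $Y_1$ is bounded. The function $Y_2-c$ is a supersolution of the modified problem for $h+\tau(g_1)$, so $Y_1\le Y_2-c$. As $f'$ is strictly increasing,
$$Q_{Y_1}(\xi)>Q_{Y_2}(\xi)\ge0\qquad\forall\xi\ne0 .$$
This contradicts Proposition 2.5(b), because $g_1+\tau(g_1)$ is critical.

Schauder's theorem on invariance of domain states that an injective, completely continuous perturbation of the identity of a Banach space is an open map [14]. Thus $H$ is open. Its range is also closed: if $H(g_n)$ converges, then $g_n$ is bounded and, by compactness of $H-I$, has a convergent subsequence. Hence $H$ is onto. □

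The relative margin of stability in (4.1) tends to zero as $y\to\infty$. It is nevertheless enough for a Sobolev inequality.

**Proposition 4.2** *Define $q>2$ by $\frac12-\frac1q=\frac\theta{2N}$. Let $y$ be a bounded solution of $Ay=\tilde f(y)+h$, with $\|h\|_\infty\le M$ and $Q_y\ge0$. Then*

$$\|\xi\|_q^2\le C\,\tilde Q_y(\xi)\qquad\forall\xi\in H^1(\Omega), \tag{4.3}$$

*where $C$ depends only on $M,f,p,\Omega$.*

*Proof* Put $w=\tilde f(y)$, $W=\tilde f'(y)$ and $V=f'(y)$. We use the same symbols for quadratic forms and their bilinear forms. Note that
$$\tilde Q_y(\xi)=Q_y(\xi)+\int(V-W)\xi^2 .$$

*Step 1.* We test stability with the non-linearity itself, as Nedev does in [11]; see also [6, Remark 2.23]. Let $0\le\xi\in H^1\cap L^\infty$. Test the equation with $f_j'(y)\xi$, where the $f_j$ are mollifications of $\tilde f$. Dropping the term with $f_j''\ge0$ and passing to the limit, we obtain
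$$\int\nabla w\cdot\nabla\xi\le\int W(w+h-y)\xi .$$
By convexity, $w+W(h-y)\le\tilde f(h)\le f(M)$. So, for every constant $\lambda\ge1$,

$$\tilde Q_y(w+\lambda,\xi)\le\int\bigl(f(M)+\lambda-\lambda W\bigr)\xi . \tag{4.4}$$

Let $0<r\le1$, $x_0\in\Omega$, $\zeta(x)=e^{-|x-x_0|/r}$ and $v=w+\lambda$. Then
$$0\le\tilde Q_y(v\zeta)=\tilde Q_y(v,v\zeta^2)+r^{-2}\int v^2\zeta^2 .$$
Together with (4.4), this gives
$$\lambda\int Ww\,\zeta^2\le C_1r^{-2}\int(w^2+\lambda^2)\zeta^2,$$
where $C_1$ is independent of $\lambda$ and $r$. Since $w^2\le Ww/\kappa$, the choice $\lambda=(1+C_1/\kappa)r^{-2}$ yields $\int Ww\,\zeta^2\le Cr^{N-4}$.

Also $\int V\zeta^2\le\|\zeta\|^2\le Cr^{N-2}$. By (4.1) and Hölder's inequality,

$$\int\frac{V^2}{V-W}\,\zeta^2=\frac1\theta\int V(1+f(y))^{1-\theta}\zeta^2\le Cr^{N-4+2\theta}. \tag{4.5}$$

*Step 2.* Let $0<t\le1$, $\|\varphi\|_2=1$ and $\psi=e^{-tA}\varphi$. Then $\|\psi\|\le t^{-1/2}$ and $\psi^2\le e^{-tA}(\varphi^2)$. With $r=\sqrt t$, (2.1) gives $K_t(x,x_0)\le Cr^{-N}\zeta(x)^2$. Thus (4.5) and Fubini's theorem imply
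$$\int\frac{V^2}{V-W}\,\psi^2\le Ct^{\theta-2}.$$
Since $0\le Q_y\le\|\cdot\|^2$, two applications of the Cauchy–Schwarz inequality give
$$\int\varphi\,Ae^{-tA}\xi=\langle\xi,\psi\rangle=Q_y(\xi,\psi)+\int V\xi\psi\le Ct^{\theta/2-1}\tilde Q_y(\xi)^{1/2}.$$
This bounds $\|Ae^{-tA}\xi\|_2$. By (2.1), $\|e^{-tA}\|_{L^2\to L^q}\le Ct^{-\theta/4}$. The semigroup property therefore yields
$$\|Ae^{-tA}\xi\|_q\le Ct^{\theta/4-1}\tilde Q_y(\xi)^{1/2}.$$
Now (4.3) follows from $\xi=G(Ae^{-A}\xi)+\int_0^1Ae^{-tA}\xi\,dt$. □

## 5 Supporting functionals of the modified problem

Recall that $\ell\in(L^p)^*$ is a supergradient of $\tilde\tau$ at $h_0$ if $\tilde\tau(h)\le\tilde\tau(h_0)+\ell(h-h_0)$ for all $h$. We obtain supergradients as limits of normalized Green functions, as in the construction of a Martin boundary.

**Theorem 5.1** *Suppose that $H(g)\in L^\infty(\Omega)$ and that $\Sigma(g)$ contains $k\ge1$ distinct points. Then $\tilde\tau$ has $k$ linearly independent supergradients at $H(g)$.*

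*Proof* Let $y=Y(g)$ and $h_0=H(g)+\tau(g)$. Since $y=\tilde y_{h_0}$ is unbounded, $\tilde\tau(h_0)=0$. The continuous functions $y_n=\tilde y_{h_0-1/n}$ increase to $y$, so $Q_{y_n}\ge Q_y\ge0$. Hence (4.3) holds for all $y_n$ with one constant.

Put $W_n=\tilde f'(y_n)$, $R_n=(A-W_n)^{-1}$ and $\phi_n=R_n1\ge1$. By comparison, $\phi_n$ increases with $n$. Moreover,
$$\|\phi_n\|_q^2\le C\tilde Q_{y_n}(\phi_n)=C\int\phi_n .$$
Thus $\phi_n\uparrow\phi$ for some $\phi\in L^2(\Omega)$.

*Step 1.* For $z\in\Sigma(g)$, choose $x_n\to z$ with $y_n(x_n)\to\infty$. By (2.2), the functionals
$$\ell_n(h)=\frac{(R_nh)(x_n)}{\phi_n(x_n)}$$
are bounded in $(L^p)^*$. Let $\ell_z$ be the weak limit of a subsequence. Clearly $\ell_z(1)=1$.

If $\tilde\tau(h)>0$, then $\tilde y_h$ is continuous, and convexity gives $(A-W_n)(\tilde y_h-y_n)\ge h-h_0$. Hence, for large $n$,
$$\phi_n(x_n)\,\ell_n(h-h_0)\le\tilde y_h(x_n)-y_n(x_n)<0 .$$
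So $\ell_z(h-h_0)\le0$. For arbitrary $h$, apply this to $h+\tilde\tau(h)-\varepsilon$ and let $\varepsilon\downarrow0$. We obtain
$$\tilde\tau(h)\le-\ell_z(h-h_0)=\tilde\tau(H(g))-\ell_z(h-H(g)).$$
Thus $-\ell_z$ is a supergradient at $H(g)$.

*Step 2.* We claim that for every $\chi\in C^\infty(\mathbb R^N)$ and $\varepsilon>0$ there is $h\in L^p(\Omega)$ such that

$$|\ell_z(h)-\chi(z)|\le\varepsilon\qquad\forall z\in\Sigma(g). \tag{5.1}$$

For $\eta,\zeta\in H^1\cap L^\infty$, the equation for $\phi_n$ gives
$$\mathcal E_n(\eta,\zeta):=\tilde Q_{y_n}(\phi_n\eta,\phi_n\zeta)=\int\phi_n^2\,\nabla\eta\cdot\nabla\zeta+\int\phi_n\eta\zeta .$$
Let $d\mu_n=\phi_n^2dx$. These measures have uniformly bounded mass. Since $\phi_n\ge1$, (4.3) implies

$$\|\zeta\|_{L^q(\mu_n)}^2\le\|\phi_n\zeta\|_q^2\le C\mathcal E_n(\zeta,\zeta). \tag{5.2}$$

Given $Z\in C_c^\infty(\Omega;\mathbb R^N)$, define
$$h_n=\chi-\frac{\operatorname{div}Z}{\phi_n},\qquad \eta_n=\frac{R_nh_n}{\phi_n}-\chi,\qquad e_n=\frac Z{\phi_n^2}-\nabla\chi .$$
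Then $\mathcal E_n(\eta_n,\zeta)=\int e_n\cdot\nabla\zeta\,d\mu_n$. Fix a finite $m$ with $\frac12-\frac1m>\frac1q$. Take $\zeta=(\eta_n-t)^+$ with $t\ge0$, and note that $\mathcal E_n(\zeta,\zeta)\le\mathcal E_n(\eta_n,\zeta)$. By (5.2) and Hölder's inequality, for $t'>t$,
$$(t'-t)\,\mu_n\{\eta_n>t'\}^{1/q}\le C\|e_n\|_{L^m(\mu_n)}\,\mu_n\{\eta_n>t\}^{1/2-1/m}.$$
The same holds for $-\eta_n$. The exponent on the right exceeds $1/q$, so Stampacchia's iteration lemma [15, Chapter II, Lemma B.1] gives

$$\max_{\overline\Omega}|\eta_n|\le C\|e_n\|_{L^m(\mu_n)}, \tag{5.3}$$

with $C$ independent of $n$ and $Z$. By dominated convergence,
$$\|e_n\|_{L^m(\mu_n)}^m\longrightarrow\int|Z-\phi^2\nabla\chi|^m\,\phi^{2-2m}dx .$$
The measure $\phi^{2-2m}dx$ is finite, and $\phi^2\nabla\chi$ belongs to its $L^m$ space because $\phi\in L^2$. Smooth compactly supported fields are dense in that space. We can therefore choose $Z$ so that the right-hand side of (5.3) is at most $\varepsilon$ for all large $n$.

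Evaluating at $x_n$ gives $|\ell_n(h_n)-\chi(x_n)|\le\varepsilon$. Since $h_n\to h:=\chi-\phi^{-1}\operatorname{div}Z$ strongly in $L^p$, we arrive at (5.1).

Finally, suppose that $\sum c_i\ell_{z_i}=0$ for distinct $z_i\in\Sigma(g)$. By (5.1), $\sum c_i\chi(z_i)=0$ for every smooth $\chi$. Hence all $c_i$ vanish. □

For an integer $d\ge0$ let $I^d=[-1,1]^d$, where $I^0$ is a point. The next lemma is a form of Zajíček's results on the singular points of convex functions [9]. We include a proof.

**Lemma 5.2** *Let $X=C(\overline\Omega)$, and let $E$ be the set of $h\in X$ at which $\tilde\tau$ has $d+2$ linearly independent supergradients. The maps whose image avoids $E$ are dense in $C(I^d;X)$.*

*Proof* Let $\ell_0,\dots,\ell_{d+1}\in(L^p)^*$ be linearly independent. As $X$ is dense in $L^p$, the map $P=(\ell_i-\ell_0)_{i=1}^{d+1}:X\to\mathbb R^{d+1}$ has a linear right inverse $J$. Give $\mathbb R^{d+1}$ the maximum norm, and choose $\delta>0$ with $4\delta\|Jv\|_p\le|v|$ for all $v$.

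Let $E'$ be the closure in $X$ of the set of points having, for each $i$, a supergradient at distance less than $\delta$ from $\ell_i$. Since $(L^p)^*$ is separable, countably many such sets $E'$ cover $E$. By Baire's theorem, it suffices to show that the open set of maps avoiding one $E'$ is dense.

For $h,h'\in E'$, the supergradient inequalities at both points give
$$|\tilde\tau(h')-\tilde\tau(h)-\ell_i(h'-h)|\le\delta\|h'-h\|_p .$$
Hence $|P(h'-h)|\le2\delta\|h'-h\|_p$. Let $\Theta:I^d\to X$ be Lipschitz; such maps are dense. If $\Theta(s)+Jv$ and $\Theta(s')+Jv'$ both lie in $E'$, then
$$|v-v'|\le C|s-s'|+\tfrac12|v-v'| .$$
So the vectors $v$ for which $\Theta+Jv$ meets $E'$ form a Lipschitz image of a subset of $I^d$. This is a null set in $\mathbb R^{d+1}$, and there are arbitrarily small $v$ outside it. □

## 6 On the persistence of singular points

We now show that $d+1$ singular points can be unavoidable. Moving the singularities to compensate for the first spherical harmonics is the method of Dávila and Dupaigne [8]. The use of further parameters and of Brouwer's theorem for several points is as in [7].

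**Theorem 6.1** *Let $f(y)=e^y$, $N\ge10$, $d\ge0$, and let $\partial\Omega$ be smooth. There is a non-empty open set of maps $\Gamma\in C(I^d;L^p(\Omega))$ such that $\Sigma(\Gamma(s))$ has exactly $d+1$ points for some $s\in I^d$.*

*Proof* Put $k=d+1$, $\alpha=(N-2)/2$ and $c_N=2(N-2)\le\alpha^2$. Choose $p_0\in(N/2,p]$ so close to $N/2$ that $\sigma=2-N/p_0$ satisfies $\sigma(\sigma+N-2)<4$. In particular, $\sigma<1$ and $p_0<N$.

Fix disjoint balls $B(z_i,2R)\Subset\Omega$, $1\le i\le k$, with $R<1$. Take cut-off functions $\chi_i\in C_c^\infty(B(z_i,2R))$, $0\le\chi_i\le1$, equal to $1$ on $B(z_i,R)$. For small $a=(a_1,\dots,a_k)\in\mathbb R^{kN}$, set
$$\Psi_a(x)=x+\sum_i\chi_i(x)a_i,\qquad r_a(x)=\min_i|x-z_i-a_i|,\qquad r=r_0 .$$

*Step 1: a Hardy inequality.* Let $P(t)=t^{-\alpha}(4-t^\sigma)$ for $t\le1$, and $P(t)=1+2t^{2-N}$ for $t\ge1$. As a radial function, $P$ is continuous, is harmonic for $t>1$, and satisfies
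$$-\Delta P\ge\bigl(\alpha^2t^{-2}+\tfrac14\sigma^2t^{\sigma-2}\bigr)P\qquad\text{for }t<1 .$$
At $t=1$ its derivative jumps downwards, from $-3\alpha-\sigma$ to $-4\alpha$.

For $|a_i|\le R/2$ and $\rho<R/4$, put
$$\psi=1+\sum_i\chi_i\bigl(P(|x-z_i-a_i|/\rho)-1\bigr).$$
Where $r_a>\rho$ we have $\psi\ge1$ and $|\Delta\psi|\le C\rho^{N-2}$. Fix $\rho$ so small that the last bound is at most $\frac12$. Then $A\psi\ge V_a\psi$ away from the poles, where
$$V_a=\begin{cases}\alpha^2r_a^{-2}+\frac14\sigma^2\rho^{-\sigma}r_a^{\sigma-2},&r_a<\rho,\\[2pt] \frac12,&r_a\ge\rho.\end{cases}$$
Test with $\xi^2/\psi$, for smooth $\xi$ vanishing near the poles. By density,

$$\int V_a\xi^2\le\|\xi\|^2\qquad\forall\xi\in H^1(\Omega). \tag{6.1}$$

Choose $y_0$, smooth away from the points $z_i$, with $e^{y_0}=c_Nr^{-2}$ for $r\le\rho/2$, $e^{y_0}\le c_Nr^{-2}$ for $r\le\rho$, and $e^{y_0}=\frac14$ for $r\ge\rho$. Put $g_0=Ay_0-e^{y_0}$. Near each $z_i$ we have $g_0=y_0$, so $g_0\in L^p\cap W^{1,p_0}$.

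*Step 2: the linearized operator.* Let $L=A-e^{y_0}$ and
$$\mathcal W_\beta=\{v:\ r^{j-\beta-N/p_0}D^jv\in L^{p_0}\ (j=0,1,2),\ \ \partial_\nu v=0\text{ on }\partial\Omega\}.$$
Regard $L$ as a map from $\mathcal W_\beta$ to $\{e:r^{2-\beta-N/p_0}e\in L^{p_0}\}$. We use the following facts about elliptic operators with conical points [16, 17]:

- $L$ is Fredholm unless $\beta$ is the real part of an indicial root;
- its index $i(\beta)$ does not depend on $p_0$, and it drops by the total multiplicity of the roots crossed as $\beta$ increases;
- since $L$ is formally self-adjoint, $i(\beta)=-i(2-N-\beta)$.

At each $z_i$, the roots $\gamma$ belonging to spherical harmonics of degree $j$ solve
$$\gamma(\gamma+N-2)=j(j+N-2)-c_N .$$
They are real. The right-hand side is negative for $j=0,1$ and at least $4$ for $j\ge2$. So the interval $[2-N-\sigma,\sigma]$ contains exactly the roots with $j=0,1$. They lie in its interior and have total multiplicity $2(N+1)$ at each point. Therefore $L:\mathcal W_\sigma\to L^{p_0}$ has index $-k(N+1)$, and
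$$T(v,a,t)=L\Bigl(v-\sum_i\chi_i\,a_i\cdot\nabla y_0\Bigr)-t$$
is Fredholm of index $-d$ from $\mathcal W_\sigma\times\mathbb R^{kN}\times\mathbb R$ to $L^{p_0}$. Here we used $L\nabla y_0=\nabla g_0\in L^{p_0}$. Sobolev's inequality on dyadic annuli gives

$$|v|\le C\|v\|_{\mathcal W_\sigma}\,r^\sigma . \tag{6.2}$$

We check that $T$ is injective. Suppose that $T(v,a,t)=0$, where we may assume $t\ge0$. The function $w=v-\sum\chi_ia_i\cdot\nabla y_0$ belongs to $H^1$ and solves $Lw=t$ weakly, since points have zero capacity. By (6.1) and $e^{y_0}<V_0$, the form of $L$ is positive on non-zero functions. Testing with $w^-$ gives $w\ge0$. Then $Aw\ge t$, so $w\ge t$. The spherical means of $w$ around $z_1$ tend to zero by (6.2), whence $t=0$. Positivity of the form now gives $w=0$. As $v$ is bounded, $a=0$ and $v=0$.

Choose $h_1,\dots,h_d\in C^\infty(\overline\Omega)$ spanning a complement of the range of $T$, and let $\Gamma_0(s)=g_0+\sum s_jh_j$.

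*Step 3: a fixed point.* With $y=(y_0+v)\circ\Psi_a^{-1}$, define
$$\mathcal F(v,a,t,s)=\bigl(Ay-e^y-\Gamma_0(s)-t\bigr)\circ\Psi_a .$$
Near $z_i$ the map $\Psi_a$ is a translation, and the first two terms become $y_0+Av-e^{y_0}(e^v-1)$. By (6.2) and $g_0\in W^{1,p_0}$, the map $\mathcal F$ is $C^1$ near $0$ with values in $L^{p_0}$. It vanishes at $0$, and its derivative there is the isomorphism $T(v,a,t)-\sum s_jh_j$. So it has a continuous local inverse.

Let $\Gamma$ be uniformly close to $\Gamma_0$. To $(a,s)$ assign the $(a,s)$-components of
$$\mathcal F^{-1}\bigl((\Gamma(s)-\Gamma_0(s))\circ\Psi_a\bigr).$$
This is a continuous self-map of the product of a small closed ball and $I^d$. Brouwer's theorem gives a fixed point. At this point $y$ is a solution for $\Gamma(s)+t$, its singular points are exactly the $z_i+a_i$, and $v$ is small.

By (6.2), $e^{y_0+v}\le V_0=V_a\circ\Psi_a$. Hence $y$ is stable by (6.1). It is unbounded, so its datum is critical by Proposition 2.5(a), and $y=Y(\Gamma(s))$. □

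## 7 Conclusion

We can now prove the main result.

**Theorem 7.1** *Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded connected Lipschitz domain. Let $\max\{2,N/2\}<p<\infty$, and let $f$ satisfy (1.2). For every integer $d\ge0$, the maps $\Gamma\in C(I^d;L^p(\Omega))$ such that*
$$\#\Sigma(\Gamma(s))\le d+1\qquad\text{for all }s\in I^d$$
*form a dense $G_\delta$ set. If $f(y)=e^y$, $N\ge10$ and $\partial\Omega$ is smooth, then $d+1$ cannot be replaced by $d$.*

*Proof* Let $D_j$ be the set of $g$ for which $\Sigma(g)$ contains $d+2$ points at mutual distances at least $1/j$. It is closed by Proposition 3.1 and the compactness of $\overline\Omega$. Hence the set $O_j$ of maps $\Gamma$ avoiding $D_j$ is open. The set in the theorem is $\bigcap_jO_j$.

To prove density, fix $\Gamma$. Using a partition of unity on $I^d$, approximate $H\circ\Gamma$ uniformly in $L^p$ by elements of $C(I^d;C(\overline\Omega))$. By Lemma 5.2, the approximations $\Theta_n$ can be chosen to avoid $E$. Put $\Gamma_n=H^{-1}\circ\Theta_n$. Since $H^{-1}$ is continuous and $H(\Gamma(I^d))$ is compact, $\Gamma_n\to\Gamma$ uniformly. For every $s$, the function $H(\Gamma_n(s))$ is bounded and lies outside $E$. Theorem 5.1 gives $\#\Sigma(\Gamma_n(s))\le d+1$.

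The last assertion is Theorem 6.1. □

The map $g\mapsto(g+\tau(g),\tau(g))$ is a homeomorphism of $L^p(\Omega)$ onto $\partial\overline\Lambda\times\mathbb R$. So Theorem 7.1 holds equally for families with values in $\partial\overline\Lambda$. For a generic critical datum the extremal solution has at most one singular point, and along a generic path in $\partial\overline\Lambda$ it never has more than two.

The $L^p$ topology enters the proof through $H$, because $H(g)-g$ is unbounded whenever $Y(g)$ is. We make no claim about genericity in spaces of smooth data. Nor do we claim that the projection onto $\overline\Lambda$ used in [1] sends generic infeasible data to generic critical data, since a projection onto a convex set can map an open set into a corner.
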